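# Exact Uniform Rates for Stationary Densities in Parametric ARCH-Models

Claude

*Autonomous unpublished manuscript*

**Abstract:**
We determine how accurately the joint density of $k$ consecutive observations of a stationary ARCH($q$) process with finite variance can be estimated in the supremum norm. The coefficients and the innovation density are unknown, and the set of active lags is known. The innovation density is positive, has known Hölder smoothness $s>1$, and satisfies a tail condition that gives it more than four moments. On a cube around the origin, the local minimax rate is $T^{-s/(2s+1)}$ for $k\le q$ and $(\log T/T)^{s/(2s+1)}$ for $k>q$. If a neighbourhood of the coordinate hyperplanes is removed, it is $T^{-1/2}$, $T^{-1/2}\log T$ or $(\log T/T)^{s/(2s+1)}$, according as at least two, exactly one or none of the active lags is at least $k$. In the middle case, which includes $k=q$, we also find the exact constant.

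JEL Classification Numbers: C14, C22
Keywords: ARCH(q)-model, density estimation, minimax lower bound, Abel transform.

**Contents**

1. Introduction
2. The Model and Its Stationary Densities
3. Density Estimation in ARCH Models
4. Optimality Results

Appendix A
Bibliography

# Chapter 1. Introduction

A kernel estimator of the conditional variance $m$ of an ARCH process is a ratio. Its denominator estimates the stationary density $f$ of $k$ consecutive observations, and its numerator estimates $mf$. CRON(1995) studies the uniform consistency of all three when the data come from a parametric ARCH($q$) model and $k\ge q$. The rates stated there are slower than $T^{-2/(k+4)}$.

We ask how far any estimator can improve on this. For $m$ the answer is classical, since the coefficients can be estimated at rate $T^{-1/2}$ (WEISS(1986)). The functions $f$ and $mf$, however, depend on the unknown innovation density.

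We settle this part of the question when the active lags are known and the innovation density is positive, has known smoothness $s>1$, and satisfies the tail condition in (A.2) below. Let $q'$ be the second largest active lag, or $0$ if there is only one. The local minimax rates for $f$ are as follows.

| | on a cube around $0$ | on the cube, away from the coordinate hyperplanes |
|---|---|---|
| $k\le q'$ | $T^{-s/(2s+1)}$ | $T^{-1/2}$ |
| $q'<k\le q$ | $T^{-s/(2s+1)}$ | $T^{-1/2}\log T$ |
| $k>q$ | $(\log T/T)^{s/(2s+1)}$ | $(\log T/T)^{s/(2s+1)}$ |

There is no curse of dimensionality. On the other hand, the overparametrization $k>q$ that Cron allows has a price: away from the hyperplanes, one superfluous lag costs a power of $T$. Even for $k=q$, the parametric rate is missed by a full logarithm, and we compute the exact constant of this loss. All lower bounds hold near every point of the parameter space, even if the coefficients are known.

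The closest earlier work is TRUQUET(2016). Answering a question of ZHAO(2010), he obtains the rate $T^{-1/2}$ for the one-dimensional marginal density of heteroscedastic models, including GARCH models on compact intervals that exclude the mean. He requires the conditional density of an observation given its innovation to be square integrable in the innovation. This condition fails for ARCH(1) with a positive innovation density. Our result shows that no estimator attains the uniform rate $T^{-1/2}$ there, and it treats joint densities of every dimension. Related root-$T$ results are due to SCHICK/WEFELMEYER(2007) for linear processes and to DELAIGLE/MEISTER/ROMBOUTS(2016) for the log-volatility density of GARCH(1,1).

The logarithm comes from an Abel transform. The same singularity gives the pointwise rate $(\log T/T)^{1/2}$ for convolution estimators of the density of a sum of two squares (SCHICK/WEFELMEYER(2009)) and in Wicksell's problem (GROENEBOOM/JONGBLOED(1995), GOLUBEV/LEVIT(1998)). For ordinary density estimation, the exact constant in the supremum norm is due to KOROSTELEV/NUSSBAUM(1999).

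Chapter 2 isolates the Abel transform in the stationary density. Chapter 3 defines the estimator, and chapter 4 proves the upper and lower bounds. We borrow Le Cam's discretization of a preliminary estimator, the small bias of twicing kernels (NEWEY/HSIEH/ROBINS(2004)), and the comparison of a log-correlated Gaussian field with a branching random walk (see BRAMSON/ZEITOUNI(2012)).

# Chapter 2. The Model and Its Stationary Densities

## 2.1 Assumptions and notation

Let $\Lambda$ be a finite nonempty set of positive integers, with $q:=\max\Lambda$ and $q':=\max((\Lambda\setminus\{q\})\cup\{0\})$. The model is

$$\eta_t=\epsilon_t\sqrt{h_t},\qquad h_t=\alpha_0+\sum_{i\in\Lambda}\alpha_i\eta_{t-i}^2, \tag{2.1}$$

where the $\epsilon_t$ are i.i.d. with density $p$. Fix $s>1$, $\nu>6$ and $L>0$. The parameter space $\Theta$ consists of the pairs $\theta=(\alpha,p)$ that satisfy:

**(A.1)** *$\alpha_0>0$, $\alpha_i>0$ for $i\in\Lambda$, and $\sum_{i\in\Lambda}\alpha_i<1$.*

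**(A.2)** *$p$ is positive, has mean zero and variance one, and*
$$\|p\|_{C^s}+\sup_z\,(1+|z|)^{\nu}|p'(z)|<L .$$

Here $\|p\|_{C^s}$ is the sum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorm, of exponent $s-\lceil s\rceil+1$, of the last of them. For suitable $\nu$ and $L$, (A.2) covers the normal law and every standardized Student law with a finite fourth moment. It implies $p(z)\le C(1+|z|)^{1-\nu}$, and hence

$$E\epsilon_0^4+\int_0^\infty P(\epsilon_0^2>x)^{1/2}dx\le C. \tag{2.2}$$

We observe $\eta_{1-q},\dots,\eta_T$ from the stationary causal solution of (2.1) (CRON(1995), Lemma 2). The target $f=f_\theta$ is the density of $(\eta_1,\dots,\eta_k)$. For fixed $0<r<R$ put

$$M:=[-R,R]^k,\qquad M_0:=\{u\in M:\ \min_j|u_j|\ge r\}.$$

The supremum norm on a set $G$ is written $\|\cdot\|_G$.

A point $\theta\in\Theta$ is fixed throughout, and $J:=[-2R/\sqrt{\alpha_0},\,2R/\sqrt{\alpha_0}]$. We write $\theta_T\to\theta$ if $\theta_T=(\alpha_T,p_T)\in\Theta$, $\alpha_T\to\alpha$, and $p_T\to p$ uniformly. Constants $C$ do not depend on $T$. They are uniform over parameters whose coefficients are close to $\alpha$.

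## 2.2 The density as a functional of the innovation law

Let $\mu$ be a law on $[0,\infty)$ whose mean, multiplied by $\sum_\Lambda\alpha_i$, is less than one. Let $\{v_t\}$ be the stationary integrable solution of

$$v_t=\xi_t\Big(\alpha_0+\sum_{i\in\Lambda}\alpha_iv_{t-i}\Big),$$

where the $\xi_t$ are i.i.d. with law $\mu$. For $1\le j\le k$ put

$$a_j(u):=\alpha_0+\sum_{i\in\Lambda,\,i<j}\alpha_iu_{j-i}^2,\qquad z_j(u):=u_j/\sqrt{a_j(u)} .$$

For a function $g$ define

$$F(u;\alpha,g,\mu):=E\prod_{j=1}^k h_j^{-1/2}g(u_jh_j^{-1/2}),\qquad h_j=a_j(u)+\sum_{i\in\Lambda,\,i\ge j}\alpha_iv_{j-i}. \tag{2.3}$$

Let $\mu_p$ be the law of $\epsilon_0^2$. Conditioning on the past, as in Lemma 3 of CRON(1995), gives $f_\theta=F(\cdot\,;\alpha,p,\mu_p)$.

We use the Wasserstein distance $d_W(\mu,\mu')=\int_0^\infty|\mu[0,x]-\mu'[0,x]|\,dx$. By dominated convergence, $\theta_T\to\theta$ implies $d_W(\mu_{p_T},\mu_p)\to0$.

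**Lemma 1**
*Let $\alpha',\alpha''$ be close to $\alpha$, and let $\mu',\mu''$ have means close to one. Put $\Delta:=|\alpha'-\alpha''|+d_W(\mu',\mu'')$. The two stationary solutions can be coupled so that $E|v_t'-v_t''|\le C\Delta$. If $\|g\|_J+\|g'\|_J\le B$, then*
$$\|F(\cdot\,;\alpha',g,\mu')-F(\cdot\,;\alpha'',g,\mu'')\|_M\le CB^k\Delta .$$

**Proof:**
Take i.i.d. pairs $(\xi_t',\xi_t'')$ with $E|\xi_t'-\xi_t''|=d_W(\mu',\mu'')$. Subtracting the two recursions and using joint stationarity gives

$$E|v_0'-v_0''|\le C\Delta+E\xi_0'\sum_{i\in\Lambda}\alpha_i'\;E|v_0'-v_0''| .$$

The last coefficient is bounded away from one, which proves the first claim. The second follows because, for $|u_j|\le R$, the function $h\mapsto h^{-1/2}g(u_jh^{-1/2})$ and its derivative are bounded by $CB$ on $[\alpha_0/4,\infty)$. ■

The dependence on $g$ is less regular. For a continuous function $\delta$ define its primitive and its Abel transform by

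$$D_\delta(x):=\int_0^x\delta(z)\,dz,\qquad \mathcal A\delta(x):=\int_0^1\frac{\delta(xt)}{\sqrt{1-t^2}}\,dt .$$

For $x\ne0$ we have $\mathcal A\delta(x)=\int\kappa_x\delta$, where $\kappa_x(z):=(x^2-z^2)^{-1/2}$ for $z$ between $0$ and $x$, and $\kappa_x(z):=0$ otherwise.

For $q'<j\le k\le q$, let $f^{(j)}(u)$ be the continuous joint density of $(\eta_{j-q},\eta_1,\dots,\eta_k)$ at the point $(0,u)$. Put

$$H_j(u):=2\sqrt{\frac{a_j(u)}{\alpha_q}}\;\frac{f^{(j)}(u)}{p(z_j(u))}. \tag{2.4}$$

**Lemma 2 (Linearization)**
*Let $k\le q$, and let $\delta$ be continuous with $\|\delta\|_J\le1$. Then*

$$F(u;\alpha,p+\delta,\mu_p)-f_\theta(u)=\sum_{q'<j\le k}H_j(u)\,\mathcal A\delta(z_j(u))+\mathcal R(u),$$

*where*

$$\|\mathcal R\|_{M_0}\le C\big(\|\delta\|_J^2+\|D_\delta\|_J\big),\qquad 
\|\mathcal R\|_{M}\le C\Big(\|\delta\|_J^2+\sup_{x\in J\setminus\{0\}}\Big|\frac{D_\delta(x)}{x}\Big|\Big).$$

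*The functions $H_j$ are positive and jointly continuous in $(u,\theta)$.*

**Proof:**

*Step 1.* Multiplying out (2.3) shows that the left-hand side is $\sum_{j\le k}L_j+O(\|\delta\|_J^2)$. Here $L_j$ has $\delta$ in the $j$th factor and $p$ in the others.

Condition on $\{\eta_t\}_{t\le-q}$. Write $y_t$ for the value of $\eta_t$ when $1-q\le t\le0$, and put $y_t:=u_t$ for $1\le t\le k$. With $\psi(z):=(1+|z|)^{-2}$, set

$$\varphi_t:=h_t^{-1/2}p(y_th_t^{-1/2}),\qquad \psi_t:=h_t^{-1/2}\psi(y_th_t^{-1/2}).$$

The conditional density of $(\eta_{1-q},\dots,\eta_0)$ is $\prod_{t\le0}\varphi_t$.

Fix $j$. The variance $h_j$ involves only those past variables whose indices lie in $A:=\{j-i:\ i\in\Lambda,\ i\ge j\}$. The number $d:=|A|$ is at least two if $j\le q'$, and is one otherwise. We have

$$L_j=\int_{\mathbb R^d}h_j^{-1/2}\delta(u_jh_j^{-1/2})\,W(y_A)\,dy_A,\qquad 
W(y_A):=E\int\prod_{t\ne j}\varphi_t\prod_{t\le0,\,t\notin A}dy_t .$$

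*Step 2.* By (A.2), $p(z)+(1+|z|)|p'(z)|\le C\psi(z)$. For $m\le0$ and $t>m$, differentiation with respect to $y_m$ therefore gives

$$(1+|y_m|)\,|\partial_m\varphi_m|\le C\psi_m,\qquad |\partial_m\varphi_t|\le C\min(|y_m|,|y_m|^{-1})\,\psi_t . \tag{2.5}$$

Also $\varphi_t\le C\psi_t\le C$ for every $t$.

For any set $S$ of nonpositive indices, $\int\prod_{t\in S}\psi_t\,dy_S=(\int\psi)^{|S|}$, whatever the values of the other variables. To see this, integrate the latest variable first. Moreover, each $\psi_t$ changes by at most a constant factor when $y_A$ ranges over a bounded set. We may thus differentiate $W$ under the integral, and (2.5) yields

$$W+|\nabla W|\le C,\qquad \int\big(W+|y_A\cdot\nabla W|\big)\,dy_A\le C. \tag{2.6}$$

By the same domination, the inner integral defining $W$ is bounded and is continuous in $y_A$, $u$, $\theta$ and the conditioning squares. If $\theta_T\to\theta$, these squares converge in $L_1$ under the coupling of Lemma 1. Hence $W$ is jointly continuous in $(y_A,u,\theta)$.

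If $d=1$, then $f^{(j)}(u)=W(0)\,a_j^{-1/2}p(z_j)$, so that $H_j=2\alpha_q^{-1/2}W(0)$. This proves the assertions about $H_j$.

*Step 3.* Introduce polar coordinates for the vector $(\alpha_{j-m}^{1/2}y_m)_{m\in A}$. With $h=a_j+\rho^2$ we get

$$L_j=\int_0^\infty h^{-1/2}\delta(u_jh^{-1/2})\,V(\rho)\,\rho^{d-1}d\rho .$$

By (2.6), $V$ and $V'$ are bounded and $\int_0^\infty(V+\rho|V'|)\rho^{d-1}d\rho\le C$.

Suppose $u_j\neq0$. Then

$$h^{-1/2}\delta(u_jh^{-1/2})=-\frac{h}{u_j\rho}\,\frac{d}{d\rho}D_\delta(u_jh^{-1/2}).$$

Let $d\ge2$ and put $B(\rho):=h\rho^{d-2}V(\rho)$. Integration by parts gives

$$|L_j|\le\frac1{|u_j|}\,\sup_{|x|\le|z_j|}|D_\delta(x)|\,\Big(|B(0+)|+\int_0^\infty|B'|\Big). \tag{2.7}$$

On $(0,1]$ both $B$ and $B'$ are bounded. On $[1,\infty)$ we have $|B'|\le C\rho^{d-1}(V+\rho|V'|)$. The last factor in (2.7) is therefore at most $C$.

*Step 4.* Let $d=1$ and $m=j-q$. Now

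$$V(\rho)=\alpha_q^{-1/2}\big\{W(\rho/\sqrt{\alpha_q})+W(-\rho/\sqrt{\alpha_q})\big\},\qquad V(0)=H_j(u).$$

The factors $\varphi_t$ with $t\ne m$ are even in $y_m$, and their derivatives are bounded by $C|y_m|\psi_t$. With $s_0:=\min(1,s-1)$, the derivative of $\varphi_m(y)+\varphi_m(-y)$ is

$$h_m^{-1}\big\{p'(yh_m^{-1/2})-p'(-yh_m^{-1/2})\big\}=O(|y|^{s_0}).$$

Consequently $|V'(\rho)|\le C\rho^{s_0}$ on $(0,1]$.

Write $V=V(0)\sqrt{a_j/h}+\tilde V$. The substitution $t=\sqrt{a_j/h}$ shows that the first summand contributes exactly $H_j(u)\mathcal A\delta(z_j)$ to $L_j$.

The contribution of $\tilde V$ is bounded as in (2.7), with $B=h\tilde V/\rho$. On $(0,1]$ we have $\tilde V(0)=0$ and $|\tilde V'|\le C\rho^{s_0}$. Hence $B(0+)=0$ and $|B'|\le C\rho^{s_0-1}$. On $[1,\infty)$, the part $hV/\rho$ is treated as in Step 3, and $V(0)\sqrt{a_jh}/\rho$ is bounded and monotone. So the last factor in (2.7) is again at most $C$.

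Since $|z_j|\le|u_j|/\sqrt{\alpha_0}$, both bounds on $\mathcal R$ follow at points with nonzero coordinates. Continuity extends the second bound to all of $M$. ■

# Chapter 3. Density Estimation in ARCH Models

## 3.1 The estimation problem

We call $r_T$ the **exact rate on $G$ at $\theta$** if the following two statements hold.

(a) The estimator $\hat f_T$ of section 3.2 satisfies $\|\hat f_T-f_{\theta_T}\|_G=O_P(r_T)$ under every sequence $\theta_T\to\theta$.

(b) There is a constant $c>0$ such that, for every sequence of estimators $\tilde f_T$, some sequence $\theta_T=(\alpha,p_T)\to\theta$ satisfies
$$\liminf_{T\to\infty} P_{\theta_T}\big(\|\tilde f_T-f_{\theta_T}\|_G\ge c\,r_T\big)>0 .$$

The estimators in (b) may depend on $\theta$. In particular, they may use the true coefficients.

## 3.2 A plug-in estimator

Put $X_t:=(1,(\eta_{t-i}^2)_{i\in\Lambda})$. Let $\tilde\alpha$ minimize $\sum_{t=1}^T(\eta_t^2-a\cdot X_t)^2/|X_t|^2$ over $a$. Such weights are standard (HORVÁTH/LIESE(2004)). Like Cron's truncation function, they remove the need for fourth moments of $\eta_t$.

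Round each coordinate of $\tilde\alpha$ to a nearest point of $T^{-1/2}\{1,2,\dots\}$, and call the result $\hat\alpha$. Let $\hat\epsilon_t:=\eta_t/\sqrt{\hat\alpha\cdot X_t}$, and let $\hat\mu$ be the empirical law of the $\hat\epsilon_t^2$. The kernel and the bandwidth are chosen as follows.

**(K.1)** *$K=2K_0-K_0*K_0$, where $K_0$ is smooth, even and supported in $[-\frac12,\frac12]$, integrates to one, and has vanishing moments of orders $1,\dots,\lceil s\rceil$.*

**(K.2)** *$\gamma=T^{-1/(2s+1)}$ if $k\le q$, and $\gamma=(\log T/T)^{1/(2s+1)}$ if $k>q$.*

With $K_\gamma:=\gamma^{-1}K(\cdot/\gamma)$, define

$$\hat p(z):=\frac1T\sum_{t=1}^TK_\gamma(z-\hat\epsilon_t),\qquad \hat f_T:=F(\cdot\,;\hat\alpha,\hat p,\hat\mu). \tag{3.1}$$

If $(\hat\alpha,\hat\mu)$ violates the condition on the mean in section 2.2, we put $\hat f_T:=0$.

Write $Qg:=g-(K_0)_\gamma*g$. Then $g-K_\gamma*g=Q^2g$, and Taylor's formula gives $\|Qp\|_\infty\le C\gamma^s$. For integrable $\kappa$ it follows that

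$$\|K_\gamma*p-p\|_\infty\le C\gamma^s,\qquad \Big|\int\kappa\,(K_\gamma*p-p)\Big|\le C\gamma^s\|Q\kappa\|_1 . \tag{3.2}$$

# Chapter 4. Optimality Results

The standard inequalities (T.1) to (T.4) used in this chapter are stated in the Appendix.

## 4.1 The residual density estimator

In this section probabilities refer to an arbitrary sequence $\theta_T\to\theta$, and $\hat\delta:=\hat p-p_T$.

**Lemma 3**
*(i) $|\hat\alpha-\alpha_T|+d_W(\hat\mu,\mu_{p_T})+\|D_{\hat\delta}\|_J=O_P(T^{-1/2})$.*

*(ii) $\|\hat\delta\|_J=O_P\big(\gamma^s+\sqrt{\log T/(T\gamma)}\big)$ and $\|\hat p'\|_J=O_P(1)$.*

**Proof:**
(i) The map $X\mapsto XX^\top/|X|^2$ is bounded and Lipschitz on $\{|X|\ge1\}$. Couple the process with the one generated by $\theta$, as in Lemma 1. The ergodic theorem then shows that $T^{-1}\sum X_tX_t^\top/|X_t|^2$ converges in probability to $E_\theta X_0X_0^\top/|X_0|^2$. This matrix is positive definite, because the lagged squares have a joint density.

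The sum $\sum X_th_t(\epsilon_t^2-1)/|X_t|^2$ is a martingale whose increments have bounded variance. Hence $\hat\alpha-\alpha_T=O_P(T^{-1/2})$.

We have $\hat\epsilon_t=\lambda_t\epsilon_t$ with $\lambda_t^2=(\alpha_T\cdot X_t)/(\hat\alpha\cdot X_t)$. All coordinates of $\alpha$ are positive, so $\max_t|\lambda_t-1|=O_P(T^{-1/2})$. The distance $d_W$ from $\hat\mu$ to the empirical law of the $\epsilon_t^2$ is at most $T^{-1}\sum|\lambda_t^2-1|\epsilon_t^2$. The expected distance from that law to $\mu_{p_T}$ is at most $CT^{-1/2}$, by (2.2). This bounds the second term.

Let $\hat G$ be the empirical distribution function of the residuals, and let $G_T$ be the distribution function of $p_T$. Put $e:=\max_t|\lambda_t^{-1}-1|$. The value $\hat G(x)$ lies between the values of the empirical distribution function of the $\epsilon_t$ at $x-e|x|$ and $x+e|x|$. Since $|z|p_T(z)$ is bounded, the Kolmogorov bound for i.i.d. samples gives $\|\hat G-G_T\|_\infty=O_P(T^{-1/2})$. Applying (3.2) to indicators of intervals, we obtain

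$$\|D_{\hat\delta}\|_J\le C\|\hat G-G_T\|_\infty+C\gamma^{s+1}=O_P(T^{-1/2}).$$

(ii) With probability arbitrarily close to one, $\hat\alpha$ lies in a deterministic set of boundedly many grid points within $O(T^{-1/2})$ of $\alpha_T$. By a union bound it suffices, here and in Lemma 4, to treat a deterministic sequence $\hat\alpha=\alpha_T+O(T^{-1/2})$.

Then $\lambda_t$ is predictable. Given the past, $\hat\epsilon_t$ has the density $p_{T,t}=\lambda_t^{-1}p_T(\cdot/\lambda_t)$, which satisfies

$$\|p_{T,t}-p_T\|_\infty\le CT^{-1/2},\qquad\|p_{T,t}'\|_\infty\le C.$$

With $\bar p:=T^{-1}\sum_tp_{T,t}$ write

$$\hat\delta=(K_\gamma*p_T-p_T)+K_\gamma*(\bar p-p_T)+\zeta . \tag{4.1}$$

The first two terms are $O(\gamma^s)$ and $O(T^{-1/2})$, and both have bounded derivatives. The last term is an average of martingale differences.

If $|g|\le b$ and $\int g^2p_{T,t}\le v$ for all $t$, then (T.1) gives

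$$P\Big(\Big|T^{-1/2}\sum_t\Big\{g(\hat\epsilon_t)-\int gp_{T,t}\Big\}\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2v+4by/\sqrt T}\Big). \tag{4.2}$$

Apply this to $K_\gamma(x-\cdot)$ and to $\gamma K_\gamma'(x-\cdot)$, with $b,v\le C/\gamma$, for $x$ in a grid of mesh $T^{-2}$. The deterministic bounds $|\zeta'|\le C\gamma^{-2}$ and $|\zeta''|\le C\gamma^{-3}$ control the gaps. We get

$$\|\zeta\|_J+\gamma\|\zeta'\|_J=O_P\big(\sqrt{\log T/(T\gamma)}\big). \tag{4.3}$$

Since $s>1$, we have $T\gamma^3/\log T\to\infty$, and (ii) follows. ■

For $x\neq0$ define
$$\sigma(x):=\sqrt{p(x)/|x|}.$$

**Lemma 4**
*Let $k\le q$ and $\ell:=\log(1/\gamma)$.*

*(i) $\sup_{x\in J\setminus\{0\}}\big(|\mathcal A\hat\delta(x)|+|D_{\hat\delta}(x)/x|\big)=O_P(\gamma^s)$.*

*(ii) Let $x_0,\tau>0$. With probability tending to one,*
$$\sqrt T\,|\mathcal A\hat\delta(x)|\le(\sigma(x)+\tau)\,\ell\qquad\text{for all }x\in J\text{ with }|x|\ge x_0 .$$

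**Proof:**
(i) Both expressions have the form $\int_0^1\hat\delta(xt)w(t)\,dt$ with $0\le w(t)\le(1-t^2)^{-1/2}$. The first two terms of (4.1) contribute $O(\gamma^s)$.

The remaining part $Y(x):=\int_0^1\zeta(xt)w(t)\,dt$ is the martingale average associated with $g(z)=\int_0^1K_\gamma(xt-z)w(t)\,dt$. The integral of $w$ over an interval of length $l$ is at most $C\min(1,\sqrt l)$. Thus

$$\|g\|_1\le C,\qquad\|g\|_\infty\le b(x):=C\gamma^{-1}(1+|x|/\gamma)^{-1/2}.$$

We may take $v=Cb(x)$ in (4.2). Since $b(x)\le CT$, integrating that tail bound gives $EY(x)^6\le C(b(x)/T)^3$. The same argument, with $K'$ and $tw(t)$ in place of $K$ and $w(t)$, gives the same bound for $\gamma Y'(x)$.

On an interval of length $\gamma$ we have $\sup|Y|\le\gamma^{-1}\int(|Y|+\gamma|Y'|)$. By Jensen's inequality,

$$E\|Y\|_J^6\le\frac C\gamma\int_J\Big(\frac{b(x)}T\Big)^3dx\le\frac C{(T\gamma)^3}=C\gamma^{6s}.$$

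(ii) We treat $x\ge x_0$; negative $x$ are handled by reflection. The function $\kappa_x$ increases on $(0,x)$ and has integral $\pi/2$. Also $\kappa_x\ge\kappa_{x+t}$ on $(0,x)$ for $t>0$. Therefore

$$\|\kappa_x(\cdot+t)-\kappa_x\|_1+\|\kappa_{x+t}-\kappa_x\|_1=2\int_{x-t}^x\kappa_x+2\int_x^{x+t}\kappa_{x+t}\le C\sqrt t . \tag{4.4}$$

By (3.2), the first term of (4.1) contributes $O(\gamma^{s+1/2})=O(T^{-1/2})$ to $\mathcal A\hat\delta(x)$. The second term also contributes $O(T^{-1/2})$.

The variable $\mathcal A\zeta(x)$ is the martingale average associated with $g=K_\gamma*\kappa_x$. The difference $\kappa_x(x-t)-(2xt)^{-1/2}$ is bounded for $0<t<x$, so

$$g(x-t)=(2xt)^{-1/2}+O(1+\gamma t^{-3/2}),\qquad 2\gamma\le t\le x-\gamma .$$

The rest of the support of $g$ has length $O(\gamma)$, and $|g|\le C\gamma^{-1/2}$ everywhere. Since $p$ is Lipschitz,

$$\int g^2=O(\ell),\qquad\int g^2p=\tfrac12\sigma(x)^2\ell+O(1).$$

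Thus (4.2) applies with $b=C\gamma^{-1/2}$ and $v=\frac12\sigma(x)^2\ell+o(\ell)$, uniformly in $x$. For some $\tau'>0$ and all large $T$, it gives

$$P\big(\sqrt T|\mathcal A\zeta(x)|>(\sigma(x)+\tau/2)\ell\big)\le2\gamma^{1+\tau'} .$$

Sum this bound over a grid of mesh $\gamma$, which has $O(1/\gamma)$ points. By (4.3) and (4.4), the largest oscillation of $\sqrt T\mathcal A\zeta$ between neighbouring grid points is $O_P(\sqrt{\log T})=o_P(\ell)$. The uniform continuity of $\sigma$ completes the proof. ■

## 4.2 Least favourable perturbations

Let $\delta$ be smooth, supported in a fixed compact set, and orthogonal to $1$, $z$ and $z^2$. If $\|\delta\|_{C^s}$ is small enough, then $(\alpha,p+\delta)\in\Theta$, because $p$ is positive and the inequality in (A.2) is strict. Moreover,

$$d_W(\mu_{p+\delta},\mu_p)=\int_0^\infty\big|D_\delta(\sqrt x)-D_\delta(-\sqrt x)\big|\,dx\le C\|D_\delta\|_\infty . \tag{4.5}$$

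**Lemma 5**
*Let $(\alpha,p_T)\to\theta$. The law of the sample under $(\alpha,p_T)$ changes by $o(1)$ in total variation if the initial vector $(\eta_{1-q},\dots,\eta_0)$ is drawn from its stationary law under $\theta$ instead.*

**Proof:**
By (2.3) and Lemma 1, with $k=q$ and arbitrary $R$, the density of the initial vector converges pointwise to its density under $\theta$. Scheffé's lemma gives convergence in total variation. The subsequent transitions are the same under both laws. ■

The sequence in Lemma 5 is arbitrary, so the conclusion is uniform over families of densities that shrink uniformly to $p$. After the change, the sample is a fixed function of the innovations and of an independent vector whose law does not depend on $p_T$. It therefore suffices to prove the lower bounds for randomized estimators based on the i.i.d. sample $\epsilon_1,\dots,\epsilon_T$. We do so from now on.

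For the exact constant we need a prior. Fix the following objects, on which constants may depend:

- finitely many disjoint compact intervals of equal length in $J\setminus\{0\}$;
- a nonzero smooth function $\chi$ with $0\le\chi\le1$ and compact support in $(0,1)$;
- a number $A\ge1$.

Divide each interval into

$$N:=\big\lfloor(T/\log^2T)^{1/(2s+1)}\big\rfloor$$

cells of equal length $w$, and let $n$ be the total number of cells. Let $\chi_i$ be the copy of $\chi$ rescaled to the $i$th cell and normalized by $\int\chi_i^2/p=1$. Then $\|\chi_i\|_\infty\le C\sqrt N$ and $\|\chi_i\|_{C^s}\le CN^{s+1/2}$. By the mean value theorem,

$$\int\chi_i=\frac{\int\chi}{\|\chi\|_2}\sqrt{w\,p(z)}\qquad\text{for some $z$ in the cell.} \tag{4.6}$$

For $\beta\in\mathbb R^n$ put $\delta_\beta:=T^{-1/2}\sum_i\beta_i\chi_i$. Let $S$ be the subspace of those $\beta$ for which $\delta_\beta$ is orthogonal to $1$, $z$ and $z^2$. Its codimension is at most three. Let $P_S$ be the orthogonal projection onto $S$, and put

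$$\mathcal B:=\big\{\beta\in S:\ |\beta|_\infty\le(2A+6)\sqrt{\log T}\big\}.$$

On $\mathcal B$ we have $\|\delta_\beta\|_{C^s}\le C/\sqrt{\log T}$. Hence $(\alpha,p+\delta_\beta)\in\Theta$ for large $T$. We write $f_\beta$ for the corresponding stationary density.

Let $Z$ be a standard normal vector in $\mathbb R^n$. The prior is the law of $AP_SZ$ conditioned on $\mathcal B$. Finally, put $e_x:=(\int\kappa_x\chi_i)_{i\le n}$ and $\lambda^2:=A^2/(1+A^2)$.

**Lemma 6**
*Let $q'<k\le q$. Draw $\beta$ from the prior, and then draw the innovations from $p+\delta_\beta$.*

*(i) Uniformly in $u\in M_0$,*
$$\sqrt T\,(f_\beta-f_\theta)(u)=\sum_{q'<j\le k}H_j(u)\,\langle e_{z_j(u)},\beta\rangle+O_P(\sqrt{\log T}).$$

*(ii) The posterior law of $\beta$ is within $o_P(1)$ in total variation of a normal law with data-dependent mean and covariance $\lambda^2P_S$.*

**Proof:**
A union bound shows that $|AP_SZ|_\infty\le2A\sqrt{\log T}$ with probability tending to one. In particular, the conditioning on $\mathcal B$ is negligible.

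(i) Before conditioning, the value of $\sqrt TD_{\delta_\beta}$ at an endpoint of a cell is a centred normal variable. Its variance is at most $A^2\sum_i(\int\chi_i)^2\le C$. Within a cell, $\sqrt TD_{\delta_\beta}$ varies by $O(\sqrt{\log T/N})$ when $\beta\in\mathcal B$. Hence $\|D_{\delta_\beta}\|_\infty=O_P(\sqrt{\log T/T})$.

Also $\|\delta_\beta\|_\infty^2\le CN\log T/T=o(T^{-1/2})$. The claim now follows from (4.5) and Lemmata 1 and 2.

(ii) Put $\omega_T:=\sqrt{N\log T/T}$ and

$$U_i:=T^{-1/2}\sum_t\Big\{\frac{\chi_i}p(\epsilon_t)-\int\chi_i\Big\},\qquad \Gamma_i:=\frac1T\sum_t\Big(\frac{\chi_i}p(\epsilon_t)\Big)^2 .$$

For $\beta'\in\mathcal B$ we have $\|\delta_{\beta'}/p\|_\infty\le C\omega_T$ and $\int\delta_{\beta'}=0$. The $\chi_i$ have disjoint supports, and $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le\frac12$. The log-likelihood ratio of $\beta'$ against $0$ is therefore

$$\langle\beta',U\rangle-\tfrac12|\beta'|^2+O\Big(N\log T\,\big\{\max_i|\Gamma_i-1|+\omega_T\max_i\Gamma_i\big\}\Big), \tag{4.7}$$

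uniformly in $\beta'\in\mathcal B$.

Given the true $\beta$, we have $EU=\beta$ and $E\Gamma_i=1+O(\omega_T)$. The functions $\chi_i/p$ are orthonormal in $L_2(p)$, and $p+\delta_\beta\le2p$. Hence $\operatorname{Cov}(U)\le2I$.

The functions $\chi_i/p$ are bounded by $C\sqrt N$. Their squares are bounded by $CN$ and have variance at most $CN$. By (T.1) and a union bound, with probability tending to one,

$$|U-\beta|_\infty\le3\sqrt{\log T},\qquad\max_i|\Gamma_i-1|\le C\omega_T .$$

The remainder in (4.7) is then $O((N\log T)^{3/2}T^{-1/2})$. This tends to zero because $s>1$.

Up to a factor $1+o(1)$, uniform on $\mathcal B$, the posterior density is thus that of $\mathcal N(\lambda^2P_SU,\lambda^2P_S)$ conditioned on $\mathcal B$. It remains to remove this conditioning.

Since $I-P_S$ has rank at most three, $E|(I-P_S)(U-\beta)|^2\le6$. Hence $|P_SU|_\infty\le(2A+4)\sqrt{\log T}$ with probability tending to one. Also $P(|P_SZ|_\infty>2\sqrt{\log T})\to0$. The normal law therefore gives $\mathcal B$ mass $1-o_P(1)$. ■

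## 4.3 The exact constant and the exact rates

For $q'<k\le q$ define

$$c(\theta):=\frac1{2s+1}\max_{u\in M_0}\sum_{q'<j\le k}H_j(u)\,\sigma(z_j(u)). \tag{4.8}$$

This number is positive and does not depend on the radius $L$ in (A.2). For the marginal density of an ARCH(1) process it equals

$$\frac{2f_\theta(0)}{(2s+1)\sqrt{\alpha_1}}\;\max_{r\le|u|\le R}\sigma\big(u/\sqrt{\alpha_0}\big).$$

**Theorem 1 (Exact Constant)**
*Let $\theta\in\Theta$ and $q'<k\le q$.*

*(i) For every $c>c(\theta)$ and every sequence $\theta_T\to\theta$, the estimator (3.1) with (K.1) and (K.2) satisfies*
$$P_{\theta_T}\Big(\|\hat f_T-f_{\theta_T}\|_{M_0}>c\,\frac{\log T}{\sqrt T}\Big)\to0 .$$

*(ii) For every $c<c(\theta)$ and every sequence of estimators $\tilde f_T$, there is a sequence $\theta_T=(\alpha,p_T)\in\Theta$ with $\|p_T-p\|_{C^s}\to0$ such that*
$$P_{\theta_T}\Big(\|\tilde f_T-f_{\theta_T}\|_{M_0}>c\,\frac{\log T}{\sqrt T}\Big)\to1 .$$

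**Proof:**
(i) For every $k$, Lemmata 1 and 3 give

$$\|\hat f_T-F(\cdot\,;\alpha_T,\hat p,\mu_{p_T})\|_M=O_P(T^{-1/2}). \tag{4.9}$$

Apply Lemma 2 at $\theta_T$ with $\delta=\hat\delta$. By Lemma 3 the remainder is $O_P(T^{-1/2})$ on $M_0$. The functions $H_j$ at $\theta_T$ converge uniformly to those at $\theta$. So do the $z_j$, which are bounded away from zero on $M_0$. Lemma 4(ii), with $\ell=\log T/(2s+1)$, now gives the assertion.

(ii) *Step 1.* Fix a small $\tau>0$. In this proof $j$ ranges over $q'<j\le k$, and the constants in $O(\tau)$ do not depend on $\tau$ or $A$.

The triangular map $u\mapsto(z_1(u),\dots,z_k(u))$ is a homeomorphism of $\mathbb R^k$. We can therefore choose an interior point $u^*$ of $M_0$ at which the sum in (4.8) is within $\tau$ of its maximum and the numbers $x_j:=z_j(u^*)$ are distinct.

Take disjoint compact intervals $I_j\subset J\setminus\{0\}$ of equal length, centred at the $x_j$. Let $\mathcal U$ be the set of points $u$ whose first $q'$ coordinates agree with those of $u^*$ and for which $z_j(u)\in I_j$ for all $j$. Make the intervals so short that

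- $\mathcal U\subset M_0$;
- $H_j\ge H_j(u^*)-\tau$ on $\mathcal U$;
- $\big|\sqrt{2p(z)/|x+z'|}-\sigma(x_j)\big|\le\tau$ for all $x,z,z'\in I_j$.

Use the prior of section 4.2 with these intervals and with $\int\chi\ge1-\tau$. The ratio $\int\chi/\|\chi\|_2$ then lies in $[1-\tau,1]$.

Number the cells of $I_j$ from $1$ to $N$, moving away from the origin, and let $x_{j,m}$ be the outer endpoint of cell $m$. Let $\mathcal U_T$ be the finite set of $u\in\mathcal U$ for which every $z_j(u)$ is such an endpoint. Define the seminorm

$$\|\beta\|_*:=\max_{u\in\mathcal U_T}\Big|\sum_jH_j(u)\,\langle e_{z_j(u)},\beta\rangle\Big| .$$

*Step 2.* We bound $\|P_SZ\|_*$ from below. Fix $j$ and write $x=x_{j,m}$. On its support, $\kappa_x(z)=|x-z|^{-1/2}|x+z|^{-1/2}$. On cell $i<m$ of $I_j$, the distance $|x-z|$ lies between $(m-i)w$ and $(m-i+1)w$. By (4.6), the corresponding coordinate of $e_x$ is

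$$\frac{\sigma(x_j)+O(\tau)}{\sqrt{2(m-i+1)}}+O\big((m-i)^{-3/2}\big).$$

The coordinate for $i=m$ is $O(1)$, and those for $i>m$ vanish. The coordinates belonging to the other intervals are $O(N^{-1/2})$.

Let $Z_{j,i}$ be the coordinates of $Z$ belonging to $I_j$. It follows that

$$\langle e_x,Z\rangle=\frac{\sigma(x_j)}{\sqrt2}\sum_{i=1}^m\frac{Z_{j,i}}{\sqrt{m-i+1}}+\Xi_{j,m},$$

where $\Xi_{j,m}$ is centred normal with variance at most $O(\tau^2)\log N+O(1)$. By a union bound, $\max_m|\Xi_{j,m}|\le O(\tau)\log N$ with probability tending to one.

Furthermore $|e_x|=O(\sqrt{\log N})$ and $|(I-P_S)Z|=O_P(1)$. Replacing $Z$ by $P_SZ$ thus changes all the inner products by $O_P(\sqrt{\log N})$. Proposition 1 in the Appendix now yields

$$\max_{m\le N}\langle e_{x_{j,m}},P_SZ\rangle\ge(\sigma(x_j)-O(\tau))\log N$$

with probability tending to one.

Within $\mathcal U_T$ the values $z_j(u)$ can be chosen separately for each $j$, and the $H_j$ are positive. Hence, with probability tending to one,

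$$\|P_SZ\|_*\ge\big((2s+1)c(\theta)-O(\tau)\big)\log N . \tag{4.10}$$

*Step 3.* Suppose that $\sqrt T\|\tilde f_T-f_\beta\|_{M_0}\le c\log T$. By Lemma 6(i), outside an event of vanishing probability, the vector

$$\Big(\sum_jH_j(u)\langle e_{z_j(u)},\beta\rangle\Big)_{u\in\mathcal U_T}$$

then lies in a cube of half-width $(c+\tau)\log T$ whose centre is determined by the estimator. Condition on the data and on any randomization. Lemma 6(ii) and Anderson's inequality (T.3) show that, under the joint law of $\beta$ and the data,

$$P\big(\sqrt T\|\tilde f_T-f_\beta\|_{M_0}\le c\log T\big)\le P\big(\lambda\|P_SZ\|_*\le(c+\tau)\log T\big)+o(1).$$

We have $\log N\sim\log T/(2s+1)$. If $\tau$ is small enough and $A$ is large enough, the right-hand side tends to zero by (4.10).

For each $T$, choose $\beta_T\in\mathcal B$ at which the probability on the left is at most its prior average. The densities $p_T:=p+\delta_{\beta_T}$ have the required property, by Lemma 5. ■

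**Theorem 2 (Exact Rates)**
*At every $\theta\in\Theta$, the exact rates in the sense of section 3.1 are as follows.*

*(i) On $M_0$, the rate is $T^{-1/2}$ if $k\le q'$, and $T^{-1/2}\log T$ if $q'<k\le q$.*

*(ii) On $M$, the rate is $T^{-s/(2s+1)}$ if $k\le q$.*

*(iii) On both sets, the rate is $(\log T/T)^{s/(2s+1)}$ if $k>q$.*

**Proof:**
For the lower bounds we use that the Kullback–Leibler divergence of $T$ observations from $p+\delta$, relative to $T$ observations from $p$, is at most $T\int\delta^2/p$.

(i) The second case follows from Theorem 1. Let $k\le q'$. The sum in Lemma 2 is empty, so (4.9) and Lemma 3 give the upper bound.

For the lower bound, choose an odd, smooth, compactly supported function $\phi$ that is positive on $J\cap(0,\infty)$ and satisfies $\int z\phi(z)\,dz=0$. The last condition can be arranged outside $J$. Put $p_T:=p+T^{-1/2}\phi$. Since $\phi$ is odd, $\mu_{p_T}=\mu_p$.

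At a point $u\in M_0$ with positive coordinates, every factor in (2.3) increases. Keeping the terms linear in $\phi$ gives $f_{\theta_T}(u)-f_\theta(u)\ge cT^{-1/2}$ for some $c>0$. The divergence is bounded, so (T.2) applies.

(ii) The upper bound follows from (4.9) and Lemmata 2, 3 and 4(i).

For the lower bound, let $\phi$ now be smooth, supported in $(-\frac12,\frac12)$ and orthogonal to $1,z,z^2$, with $\phi(0)=1$. Put $p_T:=p+\tau\gamma^s\phi(\cdot/\gamma)$. For small $\tau>0$ we have $(\alpha,p_T)\in\Theta$, and the divergence is $O(T\gamma^{2s+1})=O(1)$.

By (2.3), (4.5) and Lemma 1,

$$f_{\theta_T}(0)=p_T(0)^kF(0;\alpha,1,\mu_{p_T})=(p(0)+\tau\gamma^s)^k\big\{F(0;\alpha,1,\mu_p)+O(\gamma^{s+1})\big\}.$$

This exceeds $f_\theta(0)$ by at least a positive multiple of $\gamma^s$, and (T.2) applies.

(iii) By (4.9) and (2.3), the error on $M$ is $O_P(\|\hat\delta\|_J+T^{-1/2})$. Lemma 3(ii) gives the upper bound.

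It suffices to prove the lower bound on $M_0$. Fix the first $k-1$ coordinates at $u':=(r,\dots,r)$. Since $k>q$, the variance $h_k$ is a constant $a$. Put $x_i:=r/\sqrt a+i\gamma$ for $0\le i\le n$, where $n$ is the largest integer with $x_n\le R/\sqrt a$. With $\phi$ as in (ii), let

$$p_0:=p,\qquad p_i:=p+\tau\gamma^s\phi\big((\cdot-x_i)/\gamma\big),\quad1\le i\le n.$$

The corresponding stationary densities satisfy $f_i(u',x\sqrt a)=c_i\,p_i(x)$. By (2.3) and Lemma 1, the constants $c_i$ converge uniformly to $c_0>0$.

Let $i\ge1$ and $i'\ne i$, and put $\Delta:=\|f_i-f_{i'}\|_{M_0}$. Evaluation at $x_0$ gives $|c_i-c_{i'}|\,p(x_0)\le\Delta$. Evaluation at $x_i$ then gives

$$c_i\tau\gamma^s\le\Delta+|c_i-c_{i'}|\,p(x_i)\le C\Delta .$$

So the $f_i$ are separated by a positive multiple of $\gamma^s$. Their divergences are at most $C\tau^2\log T$, which is below $\frac1{10}\log n$ for small $\tau$. The second part of (T.2) completes the proof. ■

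For $k\ge q$, the conditional variance $m(u)=\alpha_0+\sum_{i\in\Lambda}\alpha_iu_{k+1-i}^2$ is bounded above and away from zero on $M$. Substituting $\hat\alpha$ estimates it uniformly at rate $T^{-1/2}$, and all our lower bounds keep $\alpha$ fixed. The rates of Theorem 2 are therefore also the exact rates for $mf$, the target of the numerator of Cron's estimator.

# Appendix A

We use the following published results.

**(T.1)** (FREEDMAN(1975)). Suppose a martingale starts at zero, has increments bounded in absolute value by $b$, and has predictable quadratic variation at most $v$. Then its absolute value exceeds $y$ with probability at most $2\exp(-y^2/(2v+2by))$.

**(T.2)** (TSYBAKOV(2009), Theorems 2.2 and 2.5). Let $P_0,\dots,P_n$ be laws whose targets are at mutual distance at least $2\Delta$. For an arbitrary estimator, let $\pi$ be the largest of the $n+1$ probabilities of an error of at least $\Delta$. If $n=1$, then $\pi\ge\frac14\exp(-\mathrm{KL}(P_1,P_0))$. If $n$ is large enough and $\mathrm{KL}(P_i,P_0)\le\frac1{10}\log n$ for all $i$, then $\pi\ge\frac12$.

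**(T.3)** (ANDERSON(1955)). If $Y$ is a centred normal vector and $G$ is a symmetric convex set, then $P(Y+y\in G)\le P(Y\in G)$ for every $y$.

**(T.4)** (See BOUCHERON/LUGOSI/MASSART(2013)). Let $X$ and $Y$ be centred normal vectors. If $E(X_i-X_j)^2\le E(Y_i-Y_j)^2$ for all $i,j$, then $E\max X_i\le E\max Y_i$ (the Sudakov–Fernique inequality). Moreover, $\operatorname{Var}(\max Y_i)\le\max\operatorname{Var}Y_i$.

The next statement is an instance of the known first-order behaviour of maxima of log-correlated fields. We include a proof for the array that we need.

**Proposition 1**
*Let $Z_1,Z_2,\dots$ be independent standard normal variables, and put $Y_m:=\sum_{i=1}^m(m-i+1)^{-1/2}Z_i$. For every $\tau>0$,*
$$P\Big(\max_{m\le N}Y_m\ge(\sqrt2-\tau)\log N\Big)\to1\qquad(N\to\infty).$$

**Proof:**
For $1\le d\le m$,

$$E(Y_{m+d}-Y_m)^2=\sum_{l=1}^d\frac1l+\sum_{l=1}^m\Big(\frac1{\sqrt l}-\frac1{\sqrt{l+d}}\Big)^2\ge\sum_{l=1}^d\Big(\frac2l-\frac2{\sqrt{ld}}\Big)\ge2\log d-4 .$$

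Fix a positive integer $Q$, and let $n$ be the largest integer with $(2n)^{Q+2}\le N/4$. To a word $i\in\{0,\dots,n-1\}^Q$ assign the index

$$m(i):=\lceil N/2\rceil+\sum_{l=1}^Qi_l\,(2n)^{Q-l+2}\in[N/2,N].$$

If two words first differ at position $l$, their indices differ by at least $\frac12(2n)^{Q-l+2}\ge n^{Q-l+2}$. For $n\ge8$, the corresponding increment of $Y$ therefore has variance at least $2(Q-l+1)\log n$.

This lower bound is exactly the variance of the corresponding increment of

$$X_i:=\sqrt{\log n}\,\sum_{l=1}^QG_{i_1\dots i_l},$$

where the $G$'s are independent standard normal variables. Choose $i_1,\dots,i_Q$ successively, each time taking the largest of $n$ new variables. The expected maximum of $n$ independent standard normal variables is $(1+o(1))\sqrt{2\log n}$, so

$$E\max_iX_i\ge(\sqrt2+o(1))\,Q\log n=\Big(\frac{\sqrt2\,Q}{Q+2}+o(1)\Big)\log N .$$

By (T.4), the same lower bound holds for $E\max_mY_m$, and the variance of $\max_mY_m$ is at most $1+\log N$. Taking $Q$ large and applying Chebyshev's inequality finishes the proof. ■
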